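# Flipping Digits: A Short Proof of the Adams–Nobel Theorem on Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adams and Nobel proved that no measurable density estimation procedure is weakly $L_1$-consistent for all stationary ergodic processes that have a marginal density. We give a short proof that avoids cutting and stacking. It applies the Baire category theorem to one explicit family of Markov chains, in which the binary digits of the state flip independently. The same argument covers $L_p$ loss and estimation of the support.

AMS subject classifications: 60G10, 62G07, 60J05.

Key words and phrases: Density estimation, ergodic processes, Markov chains, Baire category.

## 1 Introduction

Let $\mathbf X=\{X_1,X_2,\ldots\}$ be a random sequence with law $Q$, and let $S$ be the left shift on the sequence space. The process $\mathbf X$ is *stationary* if $S$ preserves $Q$. A stationary process is *ergodic* if every measurable $S$-invariant set has probability zero or one, and *mixing* if $Q(A\cap S^{-n}A')\to Q(A)Q(A')$ for all measurable $A,A'$. Taking $A=A'$ invariant shows that mixing implies ergodicity. Below, $\lambda$ is Lebesgue measure, $\|\cdot\|$ is the norm of $L_1(\mathbb R)$, and $\mathbf X_{1:n}=(X_1,\ldots,X_n)$.

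**Definition:** A *density estimation procedure* $\Phi$ assigns a function $\Phi(x)\in L_1(\mathbb R)$ to each $x\in\mathbb R^n$, $n\ge1$. All procedures are assumed *measurable*: the map $x\mapsto\|\Phi(x)-h\|$ is Borel on $\mathbb R^n$ for every $n$ and every $h\in L_1(\mathbb R)$.

**Definition:** Let $\mathbf X$ be a real-valued stationary process with marginal density $f$. Then $\Phi$ is *weakly $L_1$-consistent* (briefly, *consistent*) for $\mathbf X$ if $\|\Phi(\mathbf X_{1:n})-f\|\to0$ in probability.

**Remark:** Adams and Nobel (1998) write their processes as $X_i=g\circ T^{i-1}$, where $T$ is an ergodic transformation of $[0,1)$ preserving a Borel probability measure. A Borel isomorphism between $\mathbb R^{\mathbb N}$ and $[0,1)$ puts any stationary ergodic law in this form. Since consistency depends only on the law, their setting and ours are equivalent.

For independent observations, suitable histogram and kernel estimates are consistent whatever the density; see Devroye and Györfi (1985). Under ergodicity alone they can fail. This was shown for histograms by Shields, as reported in Györfi, Härdle, Sarda and Vieu (1989), and for kernels by Györfi and Lugosi (1992). Györfi (1981) had asked whether some procedure succeeds for all stationary ergodic processes with a marginal density, and Adams and Nobel (1998) proved that none does.

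Theirs is the only complete proof known to us. They report an announcement of the $L_2$ case by Yakowitz and Heyde, which we have not seen. Nobel, Morvai and Kulkarni (1998) give an elementary proof of an analogue for individual sequences, but that statement is weaker.

The original proof builds a transformation by cutting and stacking. Sample sizes and column heights are chosen inductively in response to the procedure, and ergodicity comes from a theorem in Friedman (1970). The proof below defines all its processes at once by a one-line recursion that does not involve the procedure. Their ergodicity reduces to that of a finite Markov chain, and the only estimate needed is a union bound.

Several ideas are borrowed. The plan of imitating a uniform process by a mixture of two ergodic processes living on alternate dyadic intervals is due to Adams and Nobel. The link between consistent estimation and pointwise limits of continuous functions goes back to Le Cam and Schwartz (1960). Baire's theorem was used to rule out consistent estimates by Fraiman and Meloche (1999) for independent samples, and by Gallo and Leonardi (2015) for ergodic processes on a finite alphabet. Rarely switching Markov chains appear in the impossibility arguments of Ryabko (2019). Yao (2026) uses rare events to shield a finite sample from the late stages of a construction, much as our small flip probabilities do. Infinite products of two-state chains were used as counterexamples by Blackwell (1958).

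What we add is a family of processes to which the category argument applies. With real observations and a merely measurable procedure, the weak topology used by Gallo and Leonardi is not enough. In our family the law of each finite sample depends continuously on the parameter in total variation.

Section 2 describes the family and proves the theorem. Section 3 gives consequences and refinements, none of which is needed for that proof.

## 2 A Family of Counterexamples

Three textbook facts are used. For the first two, see Chapter 1 of Walters (1982).

1. A finite Markov chain with strictly positive transition matrix, started from its stationary distribution, is mixing.
2. It suffices to verify stationarity and mixing on an algebra that generates the $\sigma$-field.
3. (Baire) If countably many closed sets cover a nonempty complete metric space, then one of them has nonempty interior.

### 2.1 Flipping Binary Digits

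The parameter space is the compact metric space
$$K=\prod_{k\ge1}[0,2^{-k}],\qquad d(\theta,\eta)=\sum_{k\ge1}|\theta_k-\eta_k|.$$
Let $K_0$ be the set of $\theta\in K$ with no zero coordinate, and $K_1$ the set with exactly one. *Both are dense in $K$.* Indeed, for $0<\epsilon<1$, replacing each $\theta_k$ by $\max(\theta_k,\epsilon2^{-k})$ gives a point of $K_0$ within distance $\epsilon$ of $\theta$. Setting the $j$th coordinate of that point to zero moves it by at most $2^{-j}$ and gives a point of $K_1$.

Given $\theta\in K$, start from a uniform point of the unit interval, and at each step flip its $k$th binary digit with probability $\theta_k$, independently for all $k$. Formally, take fair bits $B_k$ and uniform variables $U_{i,k}\in[0,1)$, all independent, and define $\mathbf X^\theta=\{X_i^\theta\}$ by
$$Y_{1,k}=B_k,\qquad Y_{i+1,k}=Y_{i,k}+I\{U_{i,k}<\theta_k\}\pmod 2,\qquad X_i^\theta=\sum_{k\ge1}2^{-k}Y_{i,k}.$$

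Let $f_0=I_{[0,1)}$. For $b\in\{0,1\}$, let $f_{j,b}$ equal $2$ at the points of $[0,1)$ whose $j$th binary digit is $b$, and $0$ elsewhere. Note that $\|f_{j,b}-f_0\|=1$.

**Lemma 1**

(a) *For all $\theta,\eta\in K$ and $n\ge1$, $\ P\{\mathbf X^\theta_{1:n}\ne\mathbf X^\eta_{1:n}\}\le n\,d(\theta,\eta)$.*

(b) *If $\theta\in K_0$, then $\mathbf X^\theta$ is stationary and mixing, with marginal density $f_0$.*

(c) *If $\theta\in K_1$ and $\theta_j=0$, then conditionally on $B_j=b$ the process $\mathbf X^\theta$ is stationary and mixing, with marginal density $f_{j,b}$.*

**Proof:** (a) The two samples have the same digits unless $I\{U_{i,k}<\theta_k\}\ne I\{U_{i,k}<\eta_k\}$ for some $i<n$ and some $k$. For given $i$ and $k$ this has probability $|\theta_k-\eta_k|$. Now sum over $i$ and $k$.

(b) For each $m$, the vectors $(Y_{i,1},\ldots,Y_{i,m})$, $i\ge1$, form a Markov chain on $\{0,1\}^m$. It starts from the uniform distribution, and its transition matrix is symmetric and strictly positive, so it is stationary and mixing. The events that involve only finitely many digit positions form a generating algebra. Hence the sequence of full rows $(Y_{i,k})_{k\ge1}$ is stationary and mixing. So is $\mathbf X^\theta$, because $X_i^\theta$ is a fixed function of the $i$th row. Finally, $X_1^\theta=\sum_k2^{-k}B_k$ is uniform.

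(c) The $j$th digit equals $b$ at all times. The other digits are independent of $B_j$, and the proof of (b) applies to them. $\Box$

Let $\mathcal P_0$ be the family of processes in (b), and $\mathcal P_1$ the family of conditioned processes in (c).

### 2.2 Principal Result

**Theorem 1 (Adams and Nobel)** *Every measurable density estimation procedure fails to be weakly $L_1$-consistent for some stationary ergodic process that has a marginal density. The process can be chosen from $\mathcal P_0\cup\mathcal P_1$.*

**Proof:** Suppose that $\Phi$ is consistent for every process in $\mathcal P_0\cup\mathcal P_1$, and put
$$a_n(\theta)=P\bigl\{\|\Phi(\mathbf X^\theta_{1:n})-f_0\|>1/2\bigr\}.$$
By Lemma 1(a), $|a_n(\theta)-a_n(\eta)|\le n\,d(\theta,\eta)$, so each $a_n$ is continuous on $K$.

If $\theta\in K_0$, the estimates converge in probability to $f_0$. If $\theta\in K_1$ and $\theta_j=0$, then given either value $b$ of $B_j$ they converge in probability to $f_{j,b}$, which is at distance $1$ from $f_0$. Therefore
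$$a_n\to0\ \text{ on }K_0,\qquad a_n\to1\ \text{ on }K_1.\tag{1}$$

By the first limit, $K$ is covered by the closed sets
$$Z_r=\{\theta:\theta_r=0\},\qquad F_r=\{\theta:a_n(\theta)\le1/2\text{ for all }n\ge r\},\qquad r\ge1.$$
None of them has an interior point: $Z_r$ misses the dense set $K_0$, and by the second limit $F_r$ misses the dense set $K_1$. This contradicts Baire's theorem. $\Box$

**Remark:** The last step can also be done by hand. By (1), the interior of any closed ball in $K$ contains a point of $K_1$ at which $a_n>1/2$ for some $n\ge r$. Since $a_n$ is continuous and $K_0$ is dense, the ball contains a smaller closed ball on which $a_n>1/2$ and $\theta_r>0$. Doing this for $r=1,2,\ldots$ gives nested compact balls. A common point lies in $K_0$ and has $a_n>1/2$ infinitely often, contrary to (1).

## 3 Some Corollaries

The proof shows that the two families cannot even be told apart.

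**Corollary 1** *There are no Borel sets $A_n\subseteq\mathbb R^n$ such that $P\{\mathbf X_{1:n}\in A_n\}$ tends to $0$ for every $\mathbf X\in\mathcal P_0$ and to $1$ for every $\mathbf X\in\mathcal P_1$.*

**Proof:** The functions $a_n(\theta)=P\{\mathbf X^\theta_{1:n}\in A_n\}$ would be continuous and satisfy (1), which was shown to be impossible. $\Box$

The next two statements are the versions for our family of Corollaries 2–4 of Adams and Nobel.

**Corollary 2** *Let $1\le p\le\infty$. No measurable procedure is weakly $L_p$-consistent for every process in $\mathcal P_0\cup\mathcal P_1$.*

**Proof:** As $L_1(\mathbb R)$ is separable, a measurable procedure $\Phi$ is a Borel map into $L_1(\mathbb R)$, and hence so is $I_{[0,1)}\Phi$. All the densities in question vanish outside $[0,1)$. By Hölder's inequality, $L_p$-consistency of $\Phi$ would make $I_{[0,1)}\Phi$ consistent in $L_1$, contrary to Theorem 1. $\Box$

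Write $S_X$ for the support of the marginal distribution of $\mathbf X$.

**Corollary 3** *No Borel statistic $\Theta$ satisfies $\Theta(\mathbf X_{1:n})\to\lambda(S_X)$ in probability for all $\mathbf X\in\mathcal P_0\cup\mathcal P_1$. No rule $\Psi$ whose values are Borel sets, with $x\mapsto\lambda(\Psi(x))$ Borel, satisfies $\lambda(\Psi(\mathbf X_{1:n})\,\triangle\,S_X)\to0$ in probability for all such $\mathbf X$.*

**Proof:** The quantity $\lambda(S_X)$ equals $1$ on $\mathcal P_0$ and $1/2$ on $\mathcal P_1$, so the first claim follows from Corollary 1 with $A_n=\{x\in\mathbb R^n:\Theta(x)<3/4\}$. For the second, take $\Theta=\min\{1,\lambda(\Psi)\}$. $\Box$

The argument of Adams and Nobel also gives an almost sure statement. A procedure that is consistent for a certain countable family has $\limsup$ error at least $1/2$, with probability one, on some uniform process. For our family the bound is $1$, and it holds for a generic parameter.

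**Corollary 4** *Let $D$ be a dense subset of $K_1$, which may be countable. Suppose that the measurable procedure $\Phi$ is consistent for the members of $\mathcal P_1$ with parameter in $D$. Then $K$ has a dense $G_\delta$ subset $G\subseteq K_0$ such that, for each $\theta\in G$,*
$$\limsup_{n\to\infty}\|\Phi(\mathbf X^\theta_{1:n})-f_0\|\ge1\quad\text{almost surely.}$$

**Proof:** Let $G_r$ be the set of $\theta\in K$ such that
$$P\bigl\{\|\Phi(\mathbf X^\theta_{1:n})-f_0\|\le1-1/r\bigr\}<2^{-r}\tag{2}$$
for some $n\ge r$. This set is open by Lemma 1(a). It contains $D$, because for $\theta\in D$ the norm in (2) tends to $1$ in probability. Thus each $G_r\setminus Z_r$ is open and dense. By Baire's theorem $G=\bigcap_r(G_r\setminus Z_r)$ is a dense $G_\delta$, and it lies in $K_0$. Given $\theta\in G$, choose $n_r\ge r$ satisfying (2) for each $r$, and apply the Borel–Cantelli lemma. $\Box$

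Our processes make random transitions, whereas the counterexamples of Adams and Nobel are orbits of transformations of $[0,1)$. They remark that these transformations can be made mixing. Both features are recovered by storing the noise in the state.

**Corollary 5** *There are $\lambda$-preserving transformations $T_\theta$ of $[0,1)$, $\theta\in K$, each invertible up to null sets, such that Lemma 1 holds with $X_i^\theta(\omega)=T_\theta^{i-1}\omega$. Here $P=\lambda$, each $B_j$ is a binary digit of $\omega$, say the $j'$th, and the density in (c) is $f_{j',b}$. Theorem 1 and Corollaries 1–4 therefore hold for the resulting families as well.*

**Proof:** Extend the independent array $U_{i,k}$ to all $i\in\mathbb Z$. The $B_k$ and the binary digits of the $U_{i,k}$ form a countable collection of independent fair bits. List them in a fixed order as the digits of a point $\omega$, so that the probability space becomes $([0,1),\lambda)$. Define $T_\theta$ almost everywhere by
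$$B_k(T_\theta\omega)=Y_{2,k}(\omega),\qquad U_{i,k}(T_\theta\omega)=U_{i+1,k}(\omega).$$
This map adds a function of $U$ to $B$ modulo 2 and then shifts $U$, so it is invertible and preserves $\lambda$. The coordinates of $T_\theta^n\omega$ are $Y_{n+1,k}$ and $U_{n+i,k}$. Only the former depend on $\theta$, so the proof of Lemma 1(a) is unchanged.

For (b), fix $\theta\in K_0$ and integers $m\ge1$ and $n>2m$. With indices running over $k\le m$ and $|i|\le m$, set
$$V=(B_k,U_{i,k}),\qquad Y'=(Y_{n+1,k}),\qquad U'=(U_{n+i,k}),$$
so that $V\circ T_\theta^n=(Y',U')$. The vectors $V$ and $U'$ are independent. Given both, $Y'$ is a fixed vector plus the independent flips made at times $m<i<n-m$. Its conditional law is thus that of the finite chain in Lemma 1(b) after $n-2m-1$ steps from a fixed state. This law tends to the uniform distribution, uniformly over the finitely many starting states.

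Hence, as $n\to\infty$, the law of $(V,V\circ T_\theta^n)$ converges in total variation to that of two independent copies of $V$. As $m$ varies, the events determined by $V$ form a generating algebra, so $T_\theta$ is mixing.

For (c), note that $T_\theta$ leaves $B_j$ unchanged when $\theta_j=0$. The same argument applies on $\{B_j=b\}$, with $B_j$ and $Y_{n+1,j}$ omitted from $V$ and $Y'$. Conditioned on this set, $\omega$ has density $f_{j',b}$.

The proofs of Theorem 1 and Corollaries 1–4 use the processes only through Lemma 1, so they carry over. $\Box$
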